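\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Screening by Least-squares Projection: A Counterexample
and a Short Proof of the Corrected Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable screening aims to discard most of $p\gg n$ predictors without losing
an important one. Wang and Leng proposed the high-dimensional ordinary
least-squares projection (HOLP) for this purpose, and their main theorem
asserts that it succeeds with no condition on marginal correlations. We show
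that this theorem is false as stated, so that it has no proof at full
strength. In a Gaussian model with a single correlated pair, HOLP loses an
important variable with probability tending to one. We then give a short proof
of a corrected theory. Under the original assumptions, each coordinate of HOLP
concentrates around a population ridge coefficient. This yields a necessary and
sufficient condition for each of the original thresholding claims, and under
that condition the claimed probability bound holds, in a sharper form. For
$p\ge n^{3/2}$ the condition is one on marginal correlations. The ridge version
of HOLP is covered by the same argument.
\end{abstract}

\section{Introduction}
When a regression has many more predictors than observations, it is common to
shorten the list of candidates by a cheap calculation before fitting a sparse
model. The basic requirement on such a step is the sure screening property:
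all important predictors should survive with probability close to one. The sure
independence screening (SIS) of \citet{FL} ranks predictors by marginal
correlation. It has this property if the important predictors are sufficiently
correlated with the response, and can fail otherwise; see \citet{DR} for
examples.

To avoid this restriction, \citet{WL} proposed ranking by the minimum-norm
least-squares solution, which they called HOLP. Their Theorems 1--3 assert sure
screening and screening consistency under assumptions that restrict the
correlations only through a condition number. Their proof works with the matrix
angular central Gaussian distribution on the Stiefel manifold, and the same
route is taken by \citet{WLD}. The method has since been extended to
conditional screening \citep{ZJL}, adaptive ridge penalties \citep{JMZ} and
ridge partial correlations \citep{WNDR}.

In looking for a simpler proof of these theorems, we found that all three are
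false as stated. We are not aware of an earlier counterexample. In this paper we
give an elementary one, and then determine exactly when the thresholding claims
are true. The corrected theorems keep the generality of the original ones:
elliptical designs, general error tails, a growing condition number, and the
same range of $p$. Their proof needs no distribution theory on manifolds. One
derivative controls the fluctuation of the projection onto the row space of the
design, and one integration by parts identifies its mean.

The form of this mean is known from work on ridgeless regression
\citep{HMRT,CM}. The two results closest to ours are the following.
\citet{DLLM} approximate the expected projection by the matrix $\Psi$ defined
in Section 2. For a well-conditioned covariance their error bound has order
$p^{-1/2}$, which exceeds the size $n/p$ of the HOLP coefficients once
$p\gg n^2$. \citet{HX} describe the whole distribution of the estimator when
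$p\asymp n$. Screening calls for coordinatewise errors of smaller order than
$n/p$, with exponential tails and for arbitrarily large $p$. We prove such a
bound directly and use neither result.

Section 2 introduces the estimator and its population counterpart. Section 3
states the counterexample and the corrected theorems, Section 4 applies them to
two designs, and Section 5 concludes. Complete proofs are in the Supplementary
Materials that follow the references.

\section{The Projection and Its Population Counterpart}
We observe $n$ independent copies of $(x,y)$, where $y=x^T\beta+\varepsilon$
and $x\in R^p$ has mean zero and a nonsingular covariance matrix $\Sigma$ with
unit diagonal. In matrix form, $Y=X\beta+\epsilon$. As in \citet{WL},
$W=XX^T$ is assumed invertible. Let $S=\{j:\beta_j\neq0\}$, $s=|S|$ and
$\M_S=\{x_j:j\in S\}$. For $r\ge0$ put
\[
\hat\beta(r)=X^T(W+rI_n)^{-1}Y.
\]
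The case $r=0$ is HOLP, and $r>0$ is Ridge-HOLP. One retains either the set
$\M_\gamma$ of predictors with $|\hat\beta_j(r)|\ge\gamma$, or the set $\M_d$
of the $d$ predictors with the largest $|\hat\beta_j(r)|$.

The signal part of HOLP is $\Phi\beta$, where $\Phi=X^TW^{-1}X$ is the
orthogonal projection onto the row space of $X$. The original argument rests on
the off-diagonal entries of $\Phi$ being negligible next to the diagonal ones.
However, if $\Sigma$ is well conditioned and $p$ is very large, then $W$ is
close to $pI_n$, a phenomenon familiar from \citet{BLLT}. In that case HOLP is
close to $X^TY/p$, which is the SIS statistic.

To describe HOLP for every $p>n$, let $\lambda_1,\dots,\lambda_p$ be the
eigenvalues of $\Sigma$, and let $\theta>0$ be the unique solution of
\begin{equation}\label{eq:theta}
\sum_{j=1}^p\frac{\lambda_j}{\lambda_j+\theta}=n .
\end{equation}
Define
\[
\Psi=\Sigma(\Sigma+\theta I_p)^{-1},\qquad \beta^*=\Psi\beta .
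\]
Thus $\beta^*$ is the population ridge coefficient with $n$ effective degrees
of freedom. We shall show that HOLP estimates $\beta^*$, whose support need not
be $S$.

\section{Asymptotic Properties}
\subsection{Conditions and assumptions}
The following three assumptions are those of \citet{WL}. All references to
their statements and proofs are to the 2015 arXiv text. Write
$z=\Sigma^{-1/2}x$, $Z=X\Sigma^{-1/2}$ and $K=\lmax/\lmin$, where $\lmax$ and
$\lmin$ are the extreme eigenvalues of $\Sigma$.
\begin{enumerate}
\item[A1.] The law of $z$ is spherically symmetric. For constants $c_0,c_1>1$
and $C_1>0$, we have $p>c_0n$, and all eigenvalues of $ZZ^T/p$ lie in
$[c_1^{-1},c_1]$ with probability at least $1-e^{-C_1n}$.
\item[A2.] The error $\varepsilon$ is independent of $x$, with mean zero and
variance $\sigma^2$. For some function $q$, every unit vector $a$ and every
$t>0$, we have $P(|a^T\epsilon|>\sigma t)\le e^{1-q(t)}$.
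\item[A3.] The variance of $y$ is bounded. For constants
$\kappa,\nu,\tau\ge0$ and $c_2,c_3,c_4>0$,
\[
\min_{j\in S}|\beta_j|\ge c_2n^{-\kappa},\qquad s\le c_3n^\nu,\qquad
K\le c_4n^\tau .
\]
\end{enumerate}
We abbreviate
\[
a_n=\frac{n^{1-\tau-\kappa}}{p},\qquad
\ell_n=\frac{n^{1-2\kappa-5\tau}}{\log n},\qquad
t_n=\frac{\sqrt{C_1}\,n^{1/2-2\tau-\kappa}}{\sqrt{\log n}},
\]
and call a threshold and ridge parameter $(\gamma_n,r)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\frac{\gamma_n}{a_n}\to0,\qquad
\frac{\gamma_n\sqrt{\log n}}{a_n}\to\infty,\qquad
\frac{rn^{3\tau/2}}{p\gamma_n}\to0 .
\end{equation}
Theorem 1 of \citet{WL} claims that under A1--A3, for every admissible
$(\gamma_n,0)$,
\begin{equation}\label{eq:claim1}
P(\M_S\subset\M_{\gamma_n})\ge
1-O\big(e^{-C_1n^{-\nu}\ell_n/2}\big)-se^{1-q(t_n)} .
\end{equation}
Their Theorems 2 and 3 add the condition
\begin{equation}\label{eq:p}
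\log p=o\big(\min\{\ell_n,\,q(t_n)\}\big)
\end{equation}
and claim that for every admissible $(\gamma_n,r)$,
\begin{equation}\label{eq:claim2}
P\Big(\min_{j\in S}|\hat\beta_j(r)|>\gamma_n>\max_{j\notin S}|\hat\beta_j(r)|\Big)
\ge1-O\big(e^{-C_1n^{-\nu}\ell_n/2}+e^{1-q(t_n)/2}\big).
\end{equation}
The same bound is claimed for $P(\M_S\subset\M_d)$ when $d\asymp n^\iota$ with
$\nu<\iota\le1$. These bounds are empty unless $2\kappa+5\tau<1$, and
\emph{we assume this inequality from now on}.

What is missing from A1--A3 is information on $\beta^*$. We shall use two
conditions.
\begin{enumerate}
\item[B1.] $\liminf_{n}\,\min_{j\in S}|\beta_j^*|/a_n>0$.
\item[B2.] $\max_{j\notin S}|\beta_j^*|=O(a_n/\sqrt{\log n})$.
\end{enumerate}
Below, $C$ is a positive number that depends only on the constants in the
assumptions and may change from line to line.

\subsection{Main theorems}
We begin with the counterexample. Let $e_j$ be the $j$th coordinate vector.

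\begin{theorem}[Failure of sure screening]\label{thm:counter}
Let $p=n^4$, $\Sigma=I_p+\frac12(e_1e_2^T+e_2e_1^T)$, $x\sim N(0,\Sigma)$ and
\[
y=2x_1-x_2+\varepsilon,
\]
with $\varepsilon\sim N(0,1)$ independent of $x$. Then A1--A3 and \eqref{eq:p}
hold with $\kappa=\nu=\tau=0$ and $q(t)=t^2/2$. Nevertheless, for every
admissible $(\gamma_n,r)$ and every $d=o(p)$,
\[
P(\M_S\subset\M_{\gamma_n})\to0\qquad\text{and}\qquad
P(\M_S\subset\M_d)\to0 .
\]
\end{theorem}

The right sides of \eqref{eq:claim1} and \eqref{eq:claim2} tend to one in this
model, so Theorems 1--3 and Corollary 1 of \citet{WL} fail. The error is in the
proof of their Lemma 5. There a normalized Gaussian vector is conditioned on
its first coordinate, and the direction of the other coordinates is treated as
unaffected. The independence needed for this step fails when the coordinates
are correlated. Indeed, our proof gives $\Phi_{12}=\{1/2+o_P(1)\}n/p$ in the
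model above. This also contradicts the bound $\Phi_{12}=O_P(\sqrt n/p)$ in
Lemma 3 of \citet{WLD}.

The next theorem is what A1--A3 do imply. The remaining results follow from it
and its proof.

\begin{theorem}[Coordinatewise approximation]\label{thm:approx}
Assume A1--A3. For all large $n$, every $j$ and every $r\ge0$,
\[
P\bigg\{|\hat\beta_j(r)-\beta_j^*|>
C\bigg(\frac{a_n}{\sqrt{\log n}}+\frac{rn^{3\tau/2}}{p}\bigg)\bigg\}
\le3e^{-C_1\ell_n}+e^{1-q(t_n)} .
\]
\end{theorem}

\begin{theorem}[Screening property]\label{thm:screen}
Assume A1--A3.
\begin{enumerate}
\item[(i)] If B1 holds, then for every admissible $(\gamma_n,r)$ and all large
$n$,
\[
P(\M_S\subset\M_{\gamma_n})\ge1-e^{-C_1\ell_n/2}-se^{1-q(t_n)} .
\]
\item[(ii)] If B1 fails, then $\liminf_nP(\M_S\subset\M_{\gamma_n})=0$ for some
admissible $(\gamma_n,0)$.
\end{enumerate}
\end{theorem}

No upper bound on $p$ is needed so far. Under \eqref{eq:p} we can control the
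unimportant predictors as well.

\begin{theorem}[Screening consistency]\label{thm:consist}
Assume A1--A3 and \eqref{eq:p}.
\begin{enumerate}
\item[(i)] If B1 and B2 hold, then for every admissible $(\gamma_n,r)$ and all
large $n$,
\begin{equation}\label{eq:sep}
P\Big(\min_{j\in S}|\hat\beta_j(r)|>\gamma_n>\max_{j\notin S}|\hat\beta_j(r)|\Big)
\ge1-e^{-C_1\ell_n/2}-e^{1-q(t_n)/2} .
\end{equation}
The same lower bound holds for $P(\M_S\subset\M_d)$ whenever $d\ge s$.
\item[(ii)] If B1 or B2 fails, then the probability in \eqref{eq:sep} has lower
limit zero for some admissible $(\gamma_n,0)$.
\item[(iii)] Under B1 alone, the bound for $P(\M_S\subset\M_d)$ in (i) holds
whenever $d\ge Cn^{2\kappa+4\tau}$, and in particular for $d\ge n/\log n$.
\end{enumerate}
\end{theorem}

Hence Theorems \ref{thm:screen} and \ref{thm:consist} prove \eqref{eq:claim1}
and \eqref{eq:claim2} for every sequence of models in which these claims are
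true and their right sides tend to one. They also remove the factor $n^{-\nu}$
from the exponent, because we bound $e_j^T\Phi\beta$ as a whole instead of
summing $s$ entries of $\Phi$.

For large $p$ the two conditions take a familiar form.

\begin{corollary}[Marginal correlations]\label{cor:marg}
Assume A3 and $p\ge n^{1+2\tau+\kappa}\sqrt{\log n}$; the latter holds for
large $n$ if $p\ge n^{3/2}$. Then B1 and B2 are equivalent, respectively, to
\[
\liminf_n\,n^{\tau+\kappa}\min_{j\in S}|\cov(x_j,y)|>0
\quad\text{and}\quad
\max_{j\notin S}|\cov(x_j,y)|=O\bigg(\frac{n^{-\tau-\kappa}}{\sqrt{\log n}}\bigg).
\]
\end{corollary}

If $\Sigma$ is known, both conditions can be dropped at the price of changing
the estimator.

\begin{corollary}[Known covariance]\label{cor:white}
Assume A1--A3 and replace $\hat\beta(0)$ by
$\tilde\beta=\Sigma^{-1}X^T(X\Sigma^{-1}X^T)^{-1}Y$. Then the conclusion of
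Theorem \ref{thm:screen}(i), and under \eqref{eq:p} that of Theorem
\ref{thm:consist}(i), hold for $r=0$ without B1 or B2.
\end{corollary}

\section{Examples}
Both examples have Gaussian predictors, standard normal errors and
$\kappa=\nu=\tau=0$.

\medskip\noindent\textbf{(i) \emph{One correlated pair}.}
The choice $p=n^4$ in Theorem \ref{thm:counter} only serves to make its proof
elementary. Keep the same $\Sigma$ and take any $p>c_0n$. Inverting a
$2\times2$ block gives
\[
\beta_2^*=\frac{\theta\beta_1/2+(\theta+3/4)\beta_2}{(1+\theta)^2-1/4}.
\]
Let $\beta=(2+3/(2\theta),-1,0,\dots,0)^T$. Inequality \eqref{eq:theta1} below
gives $\theta\ge(c_0-1)/2$, so A3 holds. Since $\beta_2^*=0$, Theorem
\ref{thm:approx} shows that $P(\M_S\subset\M_{\gamma_n})\to0$ for every
admissible $(\gamma_n,r)$. Thus no restriction on the growth of $p$ rescues
\eqref{eq:claim1}.

\medskip\noindent\textbf{(ii) \emph{Autoregressive correlation}.}
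Take $\Sigma_{ij}=0.9^{|i-j|}$ and $y=3x_1+1.5x_4+2x_7+\varepsilon$, a design
simulated by \citet{WL}. Let $p\ge n^{3/2}$ and $\log p=o(n/\log n)$. The three
important predictors have fixed positive covariances with $y$. By Corollary
\ref{cor:marg} and Theorem \ref{thm:consist}(iii), the $n$ top-ranked
predictors include them with probability tending to one. On the other hand,
$\cov(x_2,y)>5$ and $\cov(x_7,y)<4.7$. By Theorem \ref{thm:approx} and
\eqref{eq:marg} below, the unimportant $x_2$ outranks $x_7$ with probability
tending to one. HOLP is therefore a sure screener here, but is not screening
consistent.

\section{Conclusion}
Under A1--A3, HOLP screens by the population ridge coefficient $\beta^*$. Its
thresholding guarantees hold exactly when $\beta^*$ has the required pattern of
large and small entries, and for $p\ge n^{3/2}$ this is a requirement on
marginal correlations. Arguments that invoke the original theorems or their
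proofs, such as that of \citet{WNDR}, need to be re-examined.

These findings do not conflict with the advantage over SIS that \citet{WL}
report for compound symmetry and factor models. There a few eigenvalues of
$\Sigma$ have order $p$, and $\Psi$ caps their influence. For instance, under
compound symmetry $\beta_j^*=(n/p)\beta_j+O(\|\beta\|_1/p)$. Such designs have
$K\asymp p$, so they lie outside the range $\tau<1/5$ of both the original
theorems and ours. A version of Theorem \ref{thm:approx} that allows a few very
large eigenvalues would account for that advantage; we have not proved one
here.

\newpage
\begin{center}{\LARGE Supplementary Materials}\end{center}

\noindent We write $\|\cdot\|$ for the Euclidean and operator norms,
$\|\cdot\|_F$ for the Frobenius norm, $\|u\|_\Sigma=\|\Sigma^{1/2}u\|$, and
$|\xi|_k=(E|\xi|^k)^{1/k}$ for a random variable $\xi$. The $j$th column of $X$
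is $X_j$.

\section*{A: Additional results}
Since $\tr\Sigma=p$, we have $K^{-1}\le\lmin\le1\le\lmax\le K$. Each term of
\eqref{eq:theta} is at least $\lmin/(\lmin+\theta)$, so
\begin{equation}\label{eq:theta1}
\lmin+\theta\ge\lmin\,p/n .
\end{equation}
Equation \eqref{eq:theta} also says that $n/p$ is the average of the numbers
$(\lambda_j+\theta)^{-1}$ with weights $\lambda_j/p$. Hence $p/n$ lies between
$\lmin+\theta$ and $\lmax+\theta$, and
\begin{equation}\label{eq:theta2}
|\lambda_j+\theta-p/n|\le K\qquad\text{for all }j .
\end{equation}

\section*{B: A brief review of two Gaussian inequalities}
Let $G$ be an $n\times p$ matrix of independent $N(0,1)$ entries. The first
inequality is due to Maurey and Pisier \citep{Pi}, and we recall their proof.

\begin{Prop}\label{prop:MP}
If $F$ is a smooth real function with bounded gradient and $k\ge2$, then
\[
|F(G)-EF(G)|_k\le\frac{\pi}{2}\sqrt k\;\big|\,\|\nabla F(G)\|_F\big|_k .
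\]
\end{Prop}
\begin{proof}
Take an independent copy $G'$ and put $G_\phi=G\sin\phi+G'\cos\phi$. Then
$F(G)-F(G')=\int_0^{\pi/2}\langle\nabla F(G_\phi),\dot G_\phi\rangle\,d\phi$.
For each $\phi$, the matrix $G_\phi$ and its derivative $\dot G_\phi$ are
independent copies of $G$. Apply the inequalities of Jensen and Minkowski,
together with $|N(0,1)|_k\le\sqrt k$.
\end{proof}

The second is contained in Proposition 10.4 of \citet{HMT}, and goes back to
\citet{CD}.

\begin{Prop}\label{prop:inv}
If $n\ge2$ and $N=p-n\ge4$, then for all $t\ge1$,
\[
P\big(\|(GG^T)^{-1}\|\ge e^2p\,t/N^2\big)\le t^{-N/2}.
\]
\end{Prop}

For $1\le k\le N/4$ we have $1+\int_1^\infty kt^{k-1-N/2}\,dt\le2$. Since
$G\Sigma G^T\succeq\lmin GG^T$ and $N>(1-c_0^{-1})p$, it follows that
$w=\|(G\Sigma G^T)^{-1}\|$ satisfies
\begin{equation}\label{eq:w}
|w|_k\le\frac{C}{\lmin\,p}\le\frac{CK}{p},\qquad 1\le k\le(p-n)/4 .
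\end{equation}

\section*{C: Proofs of the main theory}
For $r\ge0$ put $A_r=X^T(W+rI_n)^{-1}$ and $\Phi_r=A_rX$, so that
$\Phi_0=\Phi$. Then
\begin{equation}\label{eq:decomp}
\hat\beta(r)-\beta^*
=(\Phi-E\Phi)\beta+(E\Phi-\Psi)\beta+(\Phi_r-\Phi)\beta+A_r\epsilon .
\end{equation}

\subsection*{Properties of $\Phi$}
The first two lemmas bound the first two terms of \eqref{eq:decomp}, and the
third collects all four. In all three we assume A1 and $n\ge2$. We fix vectors
$u,v$ with $\|u\|_\Sigma=\|v\|_\Sigma=1$ and an integer $k$ with
$2\le k\le\min\{n,(p-n)/8\}$. In particular $p-n\ge16$. The constants depend
only on $c_0$ and $c_1$.

\begin{lemma}\label{lem:fluct}
We have $|u^T\Phi u|_k\le CKn/p$ and
$|u^T(\Phi-E\Phi)v|_k\le CK^{3/2}\sqrt{kn}/p$.
\end{lemma}

\begin{lemma}\label{lem:mean}
We have $|u^T(E\Phi-\Psi)v|\le CK^{5/2}/p$.
\end{lemma}

\begin{lemma}\label{lem:all}
Assume also A2, and let $r\ge0$ and $t>0$. With probability at least
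$1-2e^{-k}-e^{-C_1n}-e^{1-q(t)}$,
\[
|u^T(\hat\beta(r)-\beta^*)|\le\frac Cp\Big\{\|\beta\|_\Sigma\,K^{3/2}
\big(\sqrt{kn}+K+r\|u\|\big)+\sigma tK\sqrt n\Big\}.
\]
\end{lemma}

\subsection*{Proofs of the lemmas}
Rescaling the rows of $Z$ does not change the row space of $X$, and so does not
change $\Phi$. By spherical symmetry, giving the rows new independent $\chi_p$
lengths turns $Z$ into a standard Gaussian matrix. In Lemmas \ref{lem:fluct}
and \ref{lem:mean} we may therefore take $X=G\Sigma^{1/2}$, so that
$\|W^{-1}\|=w$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:fluct}}]
Both $\|Xu\|^2$ and $\|Xv\|^2$ are $\chi^2_n$ variables, and
$|\chi_n^2|_l\le n+2l$ for integers $l\ge1$. Since $u^T\Phi u\le w\|Xu\|^2$,
the first bound follows from \eqref{eq:w} and the Cauchy--Schwarz inequality.

For $r>0$ we have $\Phi_r=I_p-r(X^TX+rI_p)^{-1}$ and
$A_r=(X^TX+rI_p)^{-1}X^T$. Differentiating the inverse gives
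\[
d\Phi_r=A_r\,dX\,(I_p-\Phi_r)+(I_p-\Phi_r)\,dX^TA_r^T .
\]
As $dX=dG\,\Sigma^{1/2}$, the function $F(G)=u^T\Phi_rv$ has gradient
\[
\nabla F=A_r^T(uv^T+vu^T)(I_p-\Phi_r)\Sigma^{1/2},
\]
which is bounded because $\|A_r\|\le r^{-1/2}$ and $\|I_p-\Phi_r\|\le1$. Now
$\|A_r^Tu\|\le w\|Xu\|$ and
$\|\Sigma^{1/2}(I_p-\Phi_r)u\|\le\sqrt{\lmax}\,\|u\|\le\sqrt K$, and likewise
for $v$. Hence
\[
\|\nabla F\|_F\le\sqrt K\,w\,(\|Xu\|+\|Xv\|).
\]
By \eqref{eq:w} and Cauchy--Schwarz, the $L^k$ norm of the right side is at
most $CK^{3/2}\sqrt n/p$. Apply Proposition \ref{prop:MP} and let
$r\downarrow0$, using bounded convergence.
\end{proof}

The next proof combines two standard devices: a symmetry argument showing that
the mean is diagonal \citep[as in][]{MTS}, and Gaussian integration by parts
together with a variance bound \citep[see][]{PS}.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mean}}]
Work in an eigenbasis of $\Sigma$, so that the columns
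$X_j\sim N(0,\lambda_jI_n)$ are independent. Changing the sign of $X_j$
preserves $W$ and changes the sign of $\Phi_{jl}=X_j^TW^{-1}X_l$ for $l\ne j$.
Thus $E\Phi$ is diagonal, as is $\Psi$. Call their diagonal entries $\pi_j$ and
$\psi_j$. Since $\sum_j\lambda_j|u_jv_j|\le1$, it is enough to show that
\begin{equation}\label{eq:goal}
|\pi_j-\psi_j|\le C\lambda_jK^{5/2}/p .
\end{equation}

Let $T=\tr W^{-1}$ and $m=ET$. Condition on the columns other than $X_j$; they
span $R^n$ almost surely. The map $X_j\mapsto W^{-1}X_j$ is then smooth, with
bounded Jacobian $(1-\Phi_{jj})W^{-1}-W^{-1}X_jX_j^TW^{-1}$. Integration by
parts gives
\begin{equation}\label{eq:stein}
\pi_j=\lambda_jE\big\{(1-\Phi_{jj})T-\|W^{-1}X_j\|^2\big\}
=\lambda_j\{m(1-\pi_j)+\rho_j\}.
\end{equation}
Here $|\rho_j|\le\delta:=E|T-m|+Ew$, because $0\le\Phi_{jj}\le1$ and
$\|W^{-1}X_j\|^2\le w\Phi_{jj}$.

For $r>0$, the function $\tr(W+rI_n)^{-1}$ of $G$ has the bounded gradient
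$-2(W+rI_n)^{-2}X\Sigma^{1/2}$, whose Frobenius norm is at most
$2\sqrt{n\lmax}\,w^{3/2}$. Apply Proposition \ref{prop:MP} with exponent $2$,
and let $r\downarrow0$ by dominated convergence, noting that $T\le nw$. With
\eqref{eq:w} this gives
\[
\delta\le\frac{C\sqrt{n\lmax}}{(\lmin\,p)^{3/2}}+\frac{CK}{p}
\le\frac{CK^{3/2}}{p}.
\]

With $\mu=1/\theta$ we have $\psi_j=\lambda_j\mu(1-\psi_j)$. Subtracting this
from \eqref{eq:stein} yields
\begin{equation}\label{eq:diff}
\pi_j-\psi_j=b_j\{(m-\mu)(1-\psi_j)+\rho_j\},\qquad
b_j=\frac{\lambda_j}{1+m\lambda_j}.
\end{equation}
The left sides sum to zero, since $\tr\Phi=\tr\Psi=n$. Moreover $0<\psi_j<1$,
$\sum_j(1-\psi_j)=p-n$ and $\max_jb_j\le K\min_jb_j$. Therefore
$|m-\mu|\le K\delta p/(p-n)\le CK\delta$. Inserting this in \eqref{eq:diff} and
using $b_j\le\lambda_j$ proves \eqref{eq:goal}.
\end{proof}

We now return to the original design. The noise term below is treated as in
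Lemma 6 of \citet{WL}, whose argument is unaffected by the error described in
Section 3.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:all}}]
Markov's inequality gives $P(|\xi|>e|\xi|_k)\le e^{-k}$. By Lemma
\ref{lem:fluct} and A1, with probability at least $1-2e^{-k}-e^{-C_1n}$ the
design satisfies
\[
|u^T(\Phi-E\Phi)\beta|\le\frac{CK^{3/2}\sqrt{kn}}{p}\|\beta\|_\Sigma,\qquad
u^T\Phi u\le\frac{CKn}{p},\qquad \|W^{-1}\|\le\frac{c_1K}{p}.
\]
Fix such a design. The first inequality and Lemma \ref{lem:mean} bound the
first two terms of \eqref{eq:decomp}. The nonzero eigenvalues of $\Phi-\Phi_r$
have the form $r/(\omega+r)$ with $\omega$ an eigenvalue of $W$, and
$\|\beta\|\le\sqrt K\|\beta\|_\Sigma$. Hence
\[
|u^T(\Phi_r-\Phi)\beta|\le r\|W^{-1}\|\,\|u\|\,\|\beta\|
\le c_1rK^{3/2}\|u\|\,\|\beta\|_\Sigma/p .
\]
Finally, $\|A_r^Tu\|^2\le\|W^{-1}\|\,u^T\Phi u\le CK^2n/p^2$. By A2,
$|u^TA_r\epsilon|\le C\sigma tK\sqrt n/p$ with conditional probability at least
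$1-e^{1-q(t)}$.
\end{proof}

\subsection*{Proofs of the theorems}
The proof of the counterexample uses none of the lemmas.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:counter}}]
Here $K=3$, $s=2$ and $\operatorname{var}(y)=4$, so A2, A3 and \eqref{eq:p} are
immediate. The singular values of a standard Gaussian $Z$ lie within
$\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$
\citep[Corollary 5.35]{V}. Taking for $t$ a small multiple of $\sqrt n$ gives
A1 for large $n$, for any $p>c_0n$.

We have $EW=pI_n$. The diagonal entries of $W$ have variance $2\tr\Sigma^2$ and
the others have variance $\tr\Sigma^2=p+1/2$. Thus
$E\|W/p-I_n\|_F^2=O(n^2/p)=O(n^{-2})$. Admissibility forces $r=o(n)$, so
\begin{equation}\label{eq:near}
\|p(W+rI_n)^{-1}-I_n\|=O_P(1/n).
\end{equation}
Also $\|Y\|^2/n\to4$ in probability, and $\max_j\|X_j\|=O_P(\sqrt n)$ by a
union bound with $P(\chi_n^2>4n)\le e^{-n/2}$. Consequently
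\[
\Delta:=\max_j|p\hat\beta_j(r)-X_j^TY|=O_P(1).
\]
Since $\cov(x_2,y)=2\cdot\frac12-1=0$, the jointly Gaussian variables
$y,x_2,\dots,x_p$ are independent. Hence $\zeta_j=X_j^TY/\|Y\|$, $2\le j\le p$,
are independent $N(0,1)$ variables. In particular
$p\hat\beta_2(r)=O_P(\sqrt n)$, whereas $p\gamma_n/\sqrt n\to\infty$ by
\eqref{eq:adm}. So $P(x_2\in\M_{\gamma_n})\to0$.

Next fix $M>0$. With probability tending to one, $\Delta<\|Y\|/2$, and more
than $d=o(p)$ indices $j\ge3$ have $|\zeta_j|>M+1$. If in addition
$|\zeta_2|\le M$, all these predictors outrank $x_2$. Thus
$\limsup_nP(x_2\in\M_d)\le P(|N(0,1)|>M)$, and we let $M\to\infty$.

Lastly, \eqref{eq:near} gives $p\Phi_{12}=X_1^TX_2+O_P(1)=n/2+O_P(\sqrt n)$, as
asserted after the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:approx}}]
Apply Lemma \ref{lem:all} with $u=e_j$, $t=t_n$ and
$k=\lceil C_1\ell_n\rceil$. This $k$ is allowed for large $n$, since
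$\ell_n\to\infty$ and $\ell_n=o(n)$. By A3,
$\|\beta\|_\Sigma^2+\sigma^2=\operatorname{var}(y)=O(1)$. Also $K=O(\sqrt n)$
because $\tau<1/5$, and
\[
n^{3\tau/2}\sqrt{kn}+t_nn^{\tau}\sqrt n
=O\big(n^{1-\tau-\kappa}/\sqrt{\log n}\big).
\]
This gives the stated error, and $2e^{-k}+e^{-C_1n}\le3e^{-C_1\ell_n}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:screen}}]
(i) By \eqref{eq:adm}, the error in Theorem \ref{thm:approx} is $o(\gamma_n)$,
and $\gamma_n=o(a_n)$. If this error bound holds for all $j\in S$, then B1
gives $\min_{j\in S}|\hat\beta_j(r)|>\gamma_n$ for large $n$. Take a union
bound, and note that $3s\le3c_3n^\nu\le e^{C_1\ell_n/2}$ for large $n$.

(ii) By Chebyshev's inequality, A2 always holds with $q(t)=1+2\log t$. Since
$t_n\to\infty$, Theorem \ref{thm:approx} shows that for any deterministic
indices $j_n$,
\begin{equation}\label{eq:one}
P\big(|\hat\beta_{j_n}(0)-\beta^*_{j_n}|\le Ca_n/\sqrt{\log n}\big)\to1 .
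\end{equation}
If B1 fails, then $|\beta^*_{j_n}|=o(a_n)$ along a subsequence, for some
$j_n\in S$. Put $\gamma_n=|\beta^*_{j_n}|+a_n(\log n)^{-1/4}$ on this
subsequence and $\gamma_n=a_n(\log n)^{-1/4}$ elsewhere. Then $(\gamma_n,0)$ is
admissible, and \eqref{eq:one} gives $P(x_{j_n}\in\M_{\gamma_n})\to0$ along the
subsequence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:consist}}]
By \eqref{eq:p} and a union bound over all $p$ coordinates in Theorem
\ref{thm:approx}, for large $n$ we have
\begin{equation}\label{eq:unif}
\max_j|\hat\beta_j(r)-\beta_j^*|\le
C\bigg(\frac{a_n}{\sqrt{\log n}}+\frac{rn^{3\tau/2}}{p}\bigg)=o(\gamma_n)
\end{equation}
with probability at least $1-e^{-C_1\ell_n/2}-e^{1-q(t_n)/2}$.

(i) Conditions B1 and B2 give $\min_{j\in S}|\beta_j^*|/\gamma_n\to\infty$ and
$\max_{j\notin S}|\beta_j^*|/\gamma_n\to0$. So \eqref{eq:unif} implies the
event in \eqref{eq:sep}, which in turn implies $\M_S\subset\M_d$ for $d\ge s$.

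(ii) If B1 fails, use Theorem \ref{thm:screen}(ii). If B2 fails, then
$|\beta^*_{j_n}|\sqrt{\log n}/a_n\to\infty$ along a subsequence, for some
$j_n\notin S$. Put $\gamma_n=\min\{|\beta^*_{j_n}|/2,\,a_n(\log n)^{-1/4}\}$ on
this subsequence and $\gamma_n=a_n(\log n)^{-1/4}$ elsewhere. Then
$(\gamma_n,0)$ is admissible, and \eqref{eq:one} gives
$P(|\hat\beta_{j_n}(0)|<\gamma_n)\to0$ along the subsequence.

(iii) We count large coordinates through the Euclidean norm, as \citet{FL} do
for SIS. By B1, $\min_{j\in S}|\beta_j^*|\ge ca_n$ for some $c>0$ and large
$n$. Under \eqref{eq:unif}, any index ranked at least as high as a member of
$S$ has $|\beta_j^*|\ge ca_n/2$. By \eqref{eq:theta1},
\[
\|\beta^*\|^2\le\frac{\lmax}{(\lmin+\theta)^2}\|\beta\|_\Sigma^2
\le\frac{CK^2n^2}{p^2},
\]
so there are at most $4\|\beta^*\|^2/(ca_n)^2\le Cn^{2\kappa+4\tau}$ such
indices.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:marg}}]
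For large $n$ we have $K\le p/(2n)$, so \eqref{eq:theta2} gives
$\|(\Sigma+\theta I_p)^{-1}-(n/p)I_p\|\le2Kn^2/p^2$. Evaluate this matrix
between $\Sigma^{1/2}e_j$ and $\Sigma^{1/2}\beta$. Since $\|e_j\|_\Sigma=1$ and
$e_j^T\Sigma\beta=\cov(x_j,y)$, we obtain
\begin{equation}\label{eq:marg}
\max_j\Big|\beta_j^*-\frac np\cov(x_j,y)\Big|
\le\frac{2Kn^2}{p^2}\|\beta\|_\Sigma=O\bigg(\frac{a_n}{\sqrt{\log n}}\bigg).
\end{equation}
Both equivalences follow. The remark on $p\ge n^{3/2}$ holds because
$2\tau+\kappa<1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:white}}]
The vector $\Sigma^{1/2}\tilde\beta=Z^T(ZZ^T)^{-1}Y$ is HOLP for the model
$Y=Z(\Sigma^{1/2}\beta)+\epsilon$. That model has identity covariance, so its
condition number is $1$ and its matrix $\Psi$ is $(n/p)I_p$. Apply Lemma
\ref{lem:all} to it with $r=0$, $t=t_n$, $k=\lceil C_1\ell_n\rceil$ and $u$
proportional to $\Sigma^{-1/2}e_j$. As $\|\Sigma^{-1/2}e_j\|\le Cn^{\tau/2}$,
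\[
\Big|\tilde\beta_j-\frac np\beta_j\Big|
\le\frac{Cn^{\tau/2}}{p}\big(\sqrt{kn}+t_n\sqrt n\big)
\le\frac{Ca_n}{\sqrt{\log n}}
\]
with probability at least $1-3e^{-C_1\ell_n}-e^{1-q(t_n)}$. This is Theorem
\ref{thm:approx} with $(n/p)\beta$ in place of $\beta^*$. By A3, the vector
$(n/p)\beta$ satisfies B1 and B2, so the proofs of Theorems
\ref{thm:screen}(i) and \ref{thm:consist}(i) apply unchanged.
\end{proof}

\end{document}
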